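# The Sharp Error Exponent of Spectral Segmentation Near Block-Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Meilă and Shi proved that spectral segmentation is exact when the transition matrix of the random walk is block-stochastic and the eigenvalues of the aggregated chain exceed the spurious ones. We determine how this guarantee degrades. Suppose that the segments have volumes bounded below, and that each pixel enters each segment with a probability within $\varepsilon$ of the average over its own segment. Suppose also that the aggregated eigenvalues are at least $\lambda$ and the spurious ones at most $\mu$, for fixed $0<\mu<\lambda<1$. Then the worst-case misclassified volume is, up to constant factors, $\varepsilon^p$ with

$$p=\frac{2\,\mathrm{arcosh}(1/\mu)}{\mathrm{arcosh}(1/\mu)-\mathrm{arcosh}(\lambda/\mu)}.$$

Classical perturbation theory gives $\varepsilon^2$. The upper bound is attained by $k$-means, and the lower bound holds for every rule that labels a pixel by its entries in the $k$ leading eigenvectors. We also find the exact exponent for positive semidefinite similarities, and for every prescribed lower bound on the spurious eigenvalues. On $n$ pixels of comparable degree, exactness is guaranteed up to $\varepsilon\asymp n^{-1/p}$ and no further, although the normalized cut criterion itself tolerates a constant $\varepsilon$.

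## 1 Introduction

This paper is about the robustness of *spectral segmentation*. A spectral method turns pairwise similarities into a random walk and groups the pixels by their entries in the walk's leading eigenvectors. Meilă and Shi [13] identified an ideal case for their Modified NCut (MNCut) algorithm. In it, all the pixels of a segment have the same probability of stepping into any given segment, and the eigenvalues of the resulting chain on segments are the largest ones. The segments may exchange a large share of their flow, so this case reaches well beyond nearly disconnected graphs.

The ideal case imposes an exact equation at every pixel. In [13] the question of what happens when the eigenvectors are no longer piecewise constant is raised and set aside, with a pointer to bounds [10] that measure the distance from a block-*diagonal* matrix. We answer it for matrices close to block-*stochastic*, in the sense that each pixel may violate its equations by $\varepsilon$.

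The standard argument bounds the mean square error of the eigenvectors. It gives a misclassified volume of $O(\varepsilon^2)$, and exactness for $\varepsilon$ below a multiple of $n^{-1/2}$ when degrees are comparable. Since no pixel is more than slightly irregular, one might hope that a small constant $\varepsilon$ would do. We show that the truth lies strictly between the two. For fixed eigenvalue bounds and segments of volume bounded below, we compute an exponent $p\in(2,\infty)$, prove that the error is $O(\varepsilon^p)$, and construct weighted graphs on which it is $\Omega(\varepsilon^p)$. We keep the vocabulary of pixels and segments, but the results concern arbitrary symmetric similarities.

## 2 Nearly block-stochastic matrices and the MNCut algorithm

Let $I$ be a set of $n$ pixels with similarities $S_{ij}=S_{ji}\ge0$ and degrees $d_i=\sum_jS_{ij}>0$. Write $\mathrm{vol}\,A=\sum_{i\in A}d_i$ and scale $S$ so that $\mathrm{vol}\,I=1$. Inner products and norms are weighted by degree:

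$$\langle f,g\rangle=\sum_i d_if_ig_i,\qquad \|f\|_q^q=\sum_id_i|f_i|^q .$$

The transition matrix $P_{ij}=S_{ij}/d_i$ is self-adjoint for this inner product. Let $x^1,\dots,x^k$ be orthonormal eigenvectors for its $k$ largest eigenvalues. We take MNCut to be degree-weighted $k$-means on the rows of $[x^1\dots x^k]$.

Fix a partition $\Delta=(A_1,\dots,A_k)$ with $k\ge2$. The *error* of a segmentation is the volume on which it disagrees with $\Delta$, under the best matching of labels. Let $\Pi$ be the orthogonal projection onto the vectors that are piecewise constant with respect to $\Delta$. Define

$$P_{it}=\sum_{j\in A_t}P_{ij},\qquad \hat P_{st}=\frac1{\mathrm{vol}\,A_s}\sum_{i\in A_s}d_iP_{it}.$$

The aggregated matrix $\hat P$ represents $\Pi P\Pi$ on the piecewise constant vectors.

Throughout we fix numbers

$$0<\mu<\lambda<1,\qquad -1\le\kappa<\mu,\qquad 0<b\le 1/k .$$

For $\varepsilon>0$ we call $P$ *$\varepsilon$-block-stochastic* if:

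1. $|P_{it}-\hat P_{st}|\le\varepsilon$ for all $s,t$ and all $i\in A_s$;
2. all eigenvalues of $\hat P$ are at least $\lambda$;
3. $\kappa\|f\|_2^2\le\langle f,Pf\rangle\le\mu\|f\|_2^2$ whenever $\Pi f=0$;
4. $\mathrm{vol}\,A_s\ge b$ for all $s$.

For an exactly block-stochastic matrix, condition 3 says that the spurious eigenvalues lie in $[\kappa,\mu]$. The choice $\kappa=-1$ imposes no lower bound, and $\kappa=0$ covers every positive semidefinite $S$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\lambda,\mu,\kappa,b$, and never on $n$ or $\varepsilon$.

The exponent is defined as follows. Put

$$\kappa'=\max(\kappa,-\mu),\qquad \sigma=\frac{\mu+\kappa'}2,\qquad r=\frac{\mu-\kappa'}2,$$

and determine $L>0$, $\theta\in(0,1)$ and $p>2$ by

$$\sigma+r\cosh L=1,\qquad \sigma+r\cosh\theta L=\lambda,\qquad p=\frac2{1-\theta}. \tag{1}$$

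For $\kappa\le-\mu$ this is the formula in the abstract. For $\kappa=0$ it is the same formula with $\sqrt\lambda,\sqrt\mu$ in place of $\lambda,\mu$. The exponent tends to 2 as $\lambda\downarrow\mu$ and to infinity as $\lambda\uparrow1$. With $\mu=0.5$ and no lower bound, it is about 3.8 at $\lambda=0.6$ and 21.2 at $\lambda=0.9$. For positive semidefinite $S$ these values become 3.9 and 23.0.

## 3 Markov walks and the tails of eigenvectors

Our first result says that a leading eigenvector is far from piecewise constant only on a very small set.

**Proposition 1** *Let $P$ be $\varepsilon$-block-stochastic and let $x$ be one of $x^1,\dots,x^k$. Then for every $t>0$*

$$\mathrm{vol}\{i:\ |x_i-(\Pi x)_i|\ge t\}\le C(\varepsilon/t)^p. \tag{2}$$

*Moreover, the error of MNCut is at most $C\varepsilon^p$.*

The proof is in Appendix B. Intuitively, the deviation $f=x-\Pi x$ satisfies $\lambda|f|\le P|f|+O(\varepsilon)$. It can therefore grow by a factor $1/\lambda$ for each step that the walk needs to get from a pixel to the bulk of the image. The bound on the spurious eigenvalues forces the walk to leave small sets quickly, so remote pixels have little volume. The exponent $p$ is the best exchange rate between growth and volume. It comes from the following inequality, proved in Appendix A.

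**Lemma 2** *For $L>0$ and $0<\vartheta<1$ there are $\alpha,\beta>0$ and $\gamma\ge0$ such that for all real $u$*

$$\cosh\vartheta u\ \le\ \Phi(u):=\alpha+\beta\cosh u-\gamma\cos(\pi u/L),$$

*with equality at $u=0$ and $u=L$.*

We sum this inequality over the edges of the graph, and each term of $\Phi$ then uses one property of $P$. The constant term uses the upper bound $\mu$. The hyperbolic cosine uses the fact that rows sum to 1. The oscillating term uses the lower bound $\kappa$.

## 4 Stochastic matrices with misplaced pixels

The equality cases of Lemma 2 suggest the worst walk: at each step it should stay on its level or move to an adjacent level of a geometric scale. Such a walk shows that Proposition 1 cannot be improved.

**Proposition 3** *For every $\varepsilon\le c$ and every $n\ge C\varepsilon^{-p}$ there is an $\varepsilon$-block-stochastic matrix on $n$ pixels with the following properties. The $k$ segments have equal volumes, and all degrees are within a factor 2 of each other. There are sets $U_1\subset A_1$ and $U_2\subset A_2$, each of volume at least $c\varepsilon^p$, such that all pixels of $U_1\cup U_2$ have the same row in $[x^1\dots x^k]$. If $\kappa=0$, then $S$ is positive semidefinite.*

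Any rule that gives equal labels to equal rows therefore has error at least $c\varepsilon^p$. Replacing $k$-means, or rescaling the rows or the eigenvectors, cannot help.

The construction is in Appendix C. Each segment is a tower of levels whose volumes shrink by a factor $e^{2L}$ per level. A perturbation of size $\varepsilon$ is placed at the foot of the towers. The resulting deviation in one eigenvector grows by about $e^{2L/p}$ per level. It reaches the distance between two segments at a level of volume about $\varepsilon^p$. The transition probabilities of the misplaced pixels themselves are not perturbed at all.

The two propositions locate the limit of the exactness result of [13].

**Corollary 4** *Consider $\varepsilon$-block-stochastic matrices on $n$ pixels whose degrees are within a factor 2. If $\varepsilon\le cn^{-1/p}$, MNCut is exact on all of them. If $n$ is large and $\varepsilon\ge Cn^{-1/p}$, then for one of them two pixels of different segments have the same row in $[x^1\dots x^k]$.*

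Indeed, every pixel has volume at least $1/(2n)$, so a smaller error must be zero. The second claim is Proposition 3 applied with a constant multiple of $n^{-1/p}$ in place of $\varepsilon$.

This fragility belongs to the eigenvectors. The $k$-way normalized cut criterion of a partition $\Delta'$ with projection $\Pi'$ is the sum of the probabilities of escaping from its segments, namely $k-\mathrm{tr}(\Pi'P)$. Its semidefinite relaxation [18, 11] maximizes $\mathrm{tr}(ZP)$ over the stochastic matrices $Z$ of trace $k$ that are self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$.

**Proposition 5** *If $P$ is $\varepsilon$-block-stochastic and $4\varepsilon<\lambda-\mu$, then $\Pi$ is the unique solution of the semidefinite relaxation. In particular, $\Delta$ is the unique minimizer of the $k$-way normalized cut.*

The proof is in Appendix D. For small $\varepsilon$, the partition that the eigenvectors miss in Proposition 3 is thus the optimal normalized cut.

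## 5 Relationship to other results on spectral segmentation

*Mean square bounds.* The Davis–Kahan theorem [5], its use for clustering in [15], and the structure theorems of [16, 12] control eigenvectors in mean square. Under our hypotheses, this approach gives (2) with exponent 2. It is the first step of our proof.

*Entrywise bounds.* The sharp entrywise results of [1, 7] rely on random perturbations. The deterministic bound of Damle and Sun [4] involves an eigenvalue separation measured in a maximum norm, which has to be estimated separately. Boedihardjo, Deng and Strohmer [3] estimate it for the Laplacian of a nearly disconnected graph. They obtain exact recovery when the flow leaving a segment from each pixel is at most of order $1/\ln n$ relative to the spectral gap. Corollary 4 shows that no logarithmic tolerance is possible in the block-stochastic case with $\lambda<1$.

*Tail bounds.* The closest precedent for Proposition 1 that we know of is due to Gluch, Kapralov, Lattanzi, Mousavifar and Sohler [9]. They prove polynomial tail bounds for the leading eigenvectors of regular graphs made of expanders joined by sparse cuts. In that setting $1-\lambda$ is small compared with $1-\mu$. Proposition 1 covers every $\lambda>\mu$, scales with $\varepsilon$, and has the optimal exponent. To our knowledge, neither that exponent nor a matching example was known.

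*The criterion.* For exactly block-stochastic matrices the optimality of $\Delta$ is due to Meilă and Xu [14]. For nearly disconnected graphs, results like Proposition 5 are in [11, 3]. We include the extension to interpret the example.

*Borrowed ideas.* Testing an equation against a power of its solution and then raising the power is Moser's iteration. Lemma 2 plays the part of the Stroock–Varopoulos inequality [17], and its oscillating term is in the spirit of Delsarte's linear programming method [6]. When $\sigma=0$, relation (1) is the classical formula for the $\ell^p$ spectral radius of a regular tree [8]. Trees have also been used to construct localized eigenvectors [2], and our towers are weighted versions of trees.

## 6 Conclusions

For fixed spectral bounds and segments of volume bounded below, the worst-case error of MNCut near a block-stochastic matrix is of order $\varepsilon^p$. The exponent depends on the positions of $\lambda$ and $\mu$, and not only on the gap between them. It also depends on the lower end of the spurious spectrum, until that end reaches $-\mu$.

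We have not optimized the constants, or their dependence on $k$. Our examples are weighted graphs with self-similarities. Positive semidefiniteness changes the exponent but leaves it finite. It remains open what the exponent is for a specific kernel, such as the Gaussian kernel in a fixed dimension.

## A Proof of Lemma 2

Let $\beta=\vartheta\sinh(\vartheta L)/\sinh L\in(0,1)$ and

$$H(u)=\beta(\cosh u-\cosh L)-(\cosh\vartheta u-\cosh\vartheta L).$$

Then $H(L)=H'(L)=0$. So the entire function $F(t)=H(L\sqrt t)=\sum_jh_jt^j$ has a double zero at $t=1$. For $j\ge1$,

$$h_j=(\beta-\vartheta^{2j})\frac{L^{2j}}{(2j)!}.$$

These coefficients are nonpositive up to some index and positive after it. Write

$$\frac{F(t)}{1-t}=\sum_jh'_jt^j,\qquad \frac{F(t)}{(1-t)^2}=\sum_jh''_jt^j .$$

Both functions are entire, so $h'_j\to0$ and $h''_j\to0$.

The $h'_j$ are the partial sums of the $h_j$. They are first nonincreasing and then increase strictly to 0. Hence they are nonnegative up to some index and negative after it. Their partial sums $h''_j$, started from $h''_{-1}=0$, are therefore first nondecreasing and then decrease to 0. So all $h''_j\ge0$. Putting $2\gamma=H(0)=h''_0\ge0$, we get

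$$H(u)\ge2\gamma\,(1-u^2/L^2)^2 .$$

Next, $|1-z^2|\ge|\cos(\pi z/2)|$ for real $z$. This is clear for $|z|\ge2$. For $|z|\le2$ it follows from

$$\cos(\pi z/2)=(1-z^2)\prod_{j\ge1}\Big(1-\frac{z^2}{(2j+1)^2}\Big).$$

Thus $H(u)\ge\gamma+\gamma\cos(\pi u/L)$, with equality at $0$ and $L$. Since $H(u)=\beta\cosh u-\cosh\vartheta u+2\gamma+1-\beta$, the lemma holds with $\alpha=1-\beta+\gamma$. ∎

## B Proof of Proposition 1

**Step 1: a spectral bound for all vectors.** Let $z$ be any vector, $y=\Pi z$ and $f=z-y$. Then

$$\langle z,Pz\rangle=\langle f,Pf\rangle+2\langle z,Py\rangle-\langle y,Py\rangle,\qquad \|f\|_2^2=\|z\|_2^2-\|y\|_2^2 .$$

We have $\|y\|_\infty\le\|z\|_1/b$ and $\|y\|_1\le\|z\|_1$. So each of $|\langle z,Py\rangle|$, $|\langle y,Py\rangle|$ and $\|y\|_2^2$ is at most $\|z\|_1^2/b$. Condition 3 gives

$$\kappa\|z\|_2^2-\tfrac4b\|z\|_1^2\ \le\ \langle z,Pz\rangle\ \le\ \mu\|z\|_2^2+\tfrac4b\|z\|_1^2 . \tag{3}$$

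**Step 2: a pointwise inequality.** By condition 2 and the minimax principle, the eigenvalue $\lambda'$ of $x$ is at least $\lambda$. Now put $f=x-\Pi x$ and $e=P\Pi x-\Pi P\Pi x$. By condition 1, $\|e\|_\infty\le k\varepsilon\|\Pi x\|_\infty\le C\varepsilon$. Projecting the eigenvalue equation onto $\ker\Pi$ gives

$$\lambda'f=e+Pf-\Pi Pf .$$

The inner product with $f$ yields $(\lambda-\mu)\|f\|_2\le\|e\|_2$. Hence $\|\Pi Pf\|_\infty\le b^{-1/2}\|f\|_2\le C\varepsilon$. For a suitable constant $C_0$ we therefore have $\|f\|_2\le C_0\varepsilon$ and $\lambda|f|\le P|f|+C_0\varepsilon$. The positive vector $h=1+|f|/(C_0\varepsilon)$ satisfies

$$\lambda h\le Ph+1,\qquad\|h\|_2\le2 . \tag{4}$$

In Steps 3 and 4 we prove that for $2<q\le p$ and $\tau>0$

$$\mathrm{vol}\{h\ge3\tau\}\le C\tau^{-q}\left(\|h\|_{q/2}^q+\|h\|_{q-1}^{q-1}\right). \tag{5}$$

Constants in these two steps may also depend on $q$.

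**Step 3: an inequality on each edge.** Apply Lemma 2 with the $L$ of (1) and $\vartheta=1-2/q\le\theta$. Its two equality cases give

$$\alpha\mu+\beta-\gamma\kappa'=\sigma\Phi(0)+r\Phi(L)=\sigma+r\cosh\vartheta L\le\lambda. \tag{6}$$

Define, entry by entry,

$$g=h/\tau,\qquad w=\min(g^{q/2},g),\qquad \varphi=w^2/g,\qquad \omega=(g-2)_+=(w-2)_+ .$$

Take two pixels with $g_i\le g_j$, and let $u=\ln(w_j/w_i)$ and $v=\ln(g_j/g_i)$. Then

$$g_i\varphi_j+g_j\varphi_i=2w_iw_j\cosh(u-v).$$

Let $v_1$ and $v_2$ be the lengths of the parts of $[\ln g_i,\ln g_j]$ below and above 0. Then $v=v_1+v_2$ and $u=qv_1/2+v_2$, so

$$0\le u-v=\vartheta(u-v_2)\le\vartheta u .$$

In particular $\cosh(u-v)\le\Phi(u)$.

If $g_j\ge2$ we gain more. Either $v_1=0$ or $v_2\ge\ln2$, and in both cases $u-v\le\vartheta(u-\ln2)_+$. By Lemma 2 the continuous function

$$\frac{\Phi(u)-\cosh\big(\vartheta(u-\ln2)_+\big)}{\cosh u-1}$$

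is positive on $(0,\infty)$ and has lower limit at least $\vartheta^2$ at 0. It tends to $\beta$ at infinity. So it is bounded below by some $c_1>0$. Also

$$2w_iw_j(\cosh u-1)=(w_i-w_j)^2\ge(\omega_i-\omega_j)^2 .$$

If $g_j<2$, then $\omega_i=\omega_j=0$. In all cases we obtain

$$g_i\varphi_j+g_j\varphi_i\le2\alpha w_iw_j+\beta(w_i^2+w_j^2)-2\gamma w_iw_j\cos(\psi_i-\psi_j)-c_1(\omega_i-\omega_j)^2, \tag{7}$$

where $\psi_i=(\pi/L)\ln w_i$. Both sides are symmetric in $i,j$.

**Step 4: summing over the edges.** Multiply (7) by $S_{ij}/2$ and sum over all $i,j$:

$$\langle\varphi,Pg\rangle\le\alpha\langle w,Pw\rangle+\beta\|w\|_2^2-\gamma T-c_1\langle\omega,\omega-P\omega\rangle,$$

where $T=\sum_{i,j}S_{ij}w_iw_j\cos(\psi_i-\psi_j)$.

The lower bound in (3), applied to $w\cos\psi$ and $w\sin\psi$, gives $T\ge\kappa\|w\|_2^2-C\|w\|_1^2$. Since $S\ge0$ entrywise, we also have $T\ge-\langle w,Pw\rangle\ge-\mu\|w\|_2^2-C\|w\|_1^2$. Together these give

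$$T\ge\kappa'\|w\|_2^2-C\|w\|_1^2 .$$

Apply the upper bound in (3) to $w$ and to $\omega$, and use $0\le\omega\le w$ and (6). The result is

$$\langle\varphi,Pg\rangle\le\lambda\|w\|_2^2+C\|w\|_1^2-c_1(1-\mu)\|\omega\|_2^2 .$$

On the other hand, (4) gives $\langle\varphi,Pg\rangle\ge\lambda\|w\|_2^2-\|\varphi\|_1/\tau$. The terms in $\|w\|_2^2$ cancel, leaving

$$\|\omega\|_2^2\le C\big(\|w\|_1^2+\|\varphi\|_1/\tau\big).$$

Finally, $w\le g^{q/2}$, $\varphi\le g^{q-1}$, and $\omega\ge1$ where $h\ge3\tau$. This proves (5).

**Step 5: iteration.** Suppose $\|h\|_a\le C$ for some $a\ge2$, as holds for $a=2$. Take $q=\min(a+1,p)$. Since $q/2\le q-1\le a$, inequality (5) gives $\mathrm{vol}\{h\ge3\tau\}\le C\tau^{-q}$ for all $\tau$. If $q<p$, integrating this tail gives $\|h\|_{a+1/2}\le C$, and we repeat. After at most $2p$ rounds $q=p$. Taking $3\tau=t/(C_0\varepsilon)$ proves (2).

**Step 6: $k$-means.** We may assume that $\varepsilon$ is small, since the error is at most 1. Let $X_i$ be the rows of $[x^1\dots x^k]$, and let $Y_s$ be their degree-weighted mean on $A_s$. By Step 2,

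$$\sum_s\sum_{i\in A_s}d_i|X_i-Y_s|^2\le C\varepsilon^2, \tag{8}$$

and the Gram matrix of $\Pi x^1,\dots,\Pi x^k$ is within $C\varepsilon^2$ of the identity. The square matrix with rows $\sqrt{\mathrm{vol}\,A_s}\,Y_s$ is therefore nearly orthogonal. For $s\ne t$ this gives

$$|Y_s-Y_t|^2\ge(1-C\varepsilon^2)\Big(\frac1{\mathrm{vol}\,A_s}+\frac1{\mathrm{vol}\,A_t}\Big)\ge1 .$$

By (8) the optimal $k$-means cost is at most $C\varepsilon^2$, and pixels of volume at least $b/2$ lie within $1/16$ of each $Y_s$. So each $Y_s$ has a center within $1/8$ of it, for otherwise the cost would be at least $b/512$. These centers are distinct and account for all $k$.

A pixel $i\in A_s$ with $|X_i-Y_s|<1/4$ is within $3/8$ of its own center and more than $5/8$ from the others. It is labeled correctly. By (2) with $t=1/(4\sqrt k)$, the remaining pixels have volume at most $C\varepsilon^p$. ∎

Step 6 applies equally to any centers whose cost is within a fixed factor of the optimum.

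## C Proof of Proposition 3

It suffices to treat $-\mu\le\kappa\le0$. For $\kappa<-\mu$, use the example for $\kappa=-\mu$. For $\kappa>0$, take the example $P$ with $\frac{\lambda-\kappa}{1-\kappa},\frac{\mu-\kappa}{1-\kappa},0$ in place of $\lambda,\mu,\kappa$, and pass to $\kappa\,\mathrm{Id}+(1-\kappa)P$. This preserves the degrees, the eigenvectors and $p$, and does not increase the deviations in condition 1.

**Step 1: the tower.** Let $m$ be large and put $\delta=e^{-2Lm/p}$. Let $Q$ be the chain on the levels $\{0,\dots,m\}$ that steps down with probability $re^L/2$, steps up with probability $re^{-L}/2$, and otherwise stays. A step out of range is replaced by staying. By (1) the interior staying probability is $\sigma\ge0$. The chain is reversible for

$$\nu_\ell=\nu_0e^{-2L\ell},\qquad \nu_0\ge1-e^{-2L},\qquad\nu_m=\nu_0\delta^p .$$

On the differences $f_\ell-f_{\ell-1}$, $Q$ acts as the $m\times m$ tridiagonal Toeplitz matrix with entries $re^L/2,\ \sigma,\ re^{-L}/2$. So its eigenvalues other than 1 are

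$$q_j=\sigma+r\cos\frac{\pi j}{m+1}\in[\kappa+cm^{-2},\ \mu-cm^{-2}],\qquad j=1,\dots,m. \tag{9}$$

**Step 2: a growing approximate eigenvector.** Put $\lambda'=\lambda+\delta$, and define $\theta'=\theta+O(\delta)$ by $\sigma+r\cosh\theta'L=\lambda'$. Let

$$z_\pm=e^{L(1\pm\theta')},\qquad\zeta=\frac{z_--1}{z_+-1}.$$

As $m\to\infty$, $\zeta$ tends to a limit in $(0,1)$. Also $z_-^{-m}=(1+o(1))\delta$, because $m\delta\to0$. Define

$$f_\ell=z_-^{\ell-m}-\zeta z_+^{\ell-m}\qquad(1\le\ell\le m),$$

and choose $f_0$ so that $\sum_\ell\nu_\ell f_\ell=0$.

Both sequences $z_\pm^\ell$ solve the interior equation $Qf=\lambda'f$. By the choice of $\zeta$, the formula for $f_\ell$ takes equal values at $m$ and $m+1$, so the equation holds at level $m$ too. Thus $a=\lambda'f-Qf$ is supported on levels 0 and 1. It has $\nu$-mean zero because $f$ does.

For $\ell\ge1$ we have $0<f_\ell\le z_-^{\ell-m}\le C\delta e^{L\ell}$. Hence $f_0,f_1,f_2$ and the entries of $a$ are $O(\delta)$, while $f_m=1-\zeta$. Multiplying $f$ and $a$ by a bounded factor, we arrange that

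$$f_m-f_0=\sqrt{2k}. \tag{10}$$

**Step 3: the matrix.** The states are the pairs $(\ell,s)$ with $1\le s\le k$, and $(\ell,s)$ has degree $\nu_\ell/k$. Segment $A_s$ consists of the states with second coordinate $s$. With $J$ the $k\times k$ all-ones matrix, let

$$R=\lambda'\,\mathrm{Id}+(1-\lambda')J/k,\qquad P_0=Q\otimes R .$$

The matrix $P_0$ is self-adjoint and block-stochastic, with aggregated matrix $R$. Its spurious eigenvalues are the $q_j$ and the $\lambda'q_j$. By (9) and $\kappa\le0$, all of them lie in $[\kappa+cm^{-2},\mu-cm^{-2}]$.

Let $y=\sqrt{k/2}\,(1,-1,0,\dots,0)$, which has mean 0 and mean square 1. Define vectors on the states by

$$x(\ell,s)=y_s+f_\ell,\qquad \rho(\ell,s)=a_\ell,\qquad v(\ell,s)=\begin{cases}y_s/\nu_0,&\ell=0,\\0,&\ell>0.\end{cases}$$

They satisfy

$$\lambda'x-P_0x=\rho,\qquad\langle v,x\rangle=1,\qquad\langle v,\mathbf 1\rangle=\langle\rho,\mathbf 1\rangle=0,\qquad \chi:=\langle\rho,x\rangle=O(\delta^2).$$

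Define $P$ by

$$Pz=P_0z+\langle v,z\rangle\rho+\langle\rho,z\rangle v-\chi\langle v,z\rangle v .$$

Then $P$ is self-adjoint, $P\mathbf 1=\mathbf 1$ and $Px=\lambda'x$.

The entries of $P-P_0$ are $O(\delta)$, and they vanish outside the level pairs $(0,0),(0,1),(1,0)$. On those pairs the entries of $P_0$ are at least a positive constant. So for large $m$ the matrix $P$ is stochastic, and $S_{ij}=d_iP_{ij}$ is a symmetric similarity matrix.

**Step 4: the four conditions.** Since $\Pi\rho=0$ and $(\Pi v)(\ell,s)=y_s$, the aggregated matrix is $\hat P=R-\chi yy^T/k$. Its eigenvalues are $1$, $\lambda'-\chi$, and $\lambda'$ repeated $k-2$ times. All are at least $\lambda$ for large $m$, which is condition 2. Condition 1 holds with $C\delta$ in place of $\varepsilon$.

The operator norm of $P-P_0$ is $O(\delta)=o(m^{-2})$, which gives condition 3. When $\kappa=0$, all eigenvalues of $P_0$ are at least $cm^{-2}$, so the same estimate shows that $S$ is positive definite. Condition 4 holds because each segment has volume $1/k$.

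**Step 5: equal rows.** Let $y'$ be orthogonal to $\mathbf 1$ and $y$. The vector $(\ell,s)\mapsto y'_s$ is orthogonal to $v$ and $\rho$, so it is an eigenvector of $P$ with eigenvalue $\lambda'$. These vectors, together with $\mathbf 1$ and $x$, span a $k$-dimensional space. It is the span of $x^1,\dots,x^k$, because condition 3 implies that the $(k+1)$st eigenvalue of $P$ is at most $\mu$.

Every such $y'$ has $y'_1=y'_2$, and by (10)

$$x(m,2)=y_2+f_m=y_1+f_0=x(0,1).$$

So the states $(0,1)$ and $(m,2)$ have the same row. Their volumes are at least $\nu_m/k\ge c\delta^p$. Choose the least $m$ for which the bound $C\delta$ of Step 4 is at most $\varepsilon$. Then $\delta\ge c\varepsilon$, and $m$ is large when $\varepsilon$ is small.

**Step 6: pixels of comparable degree.** Let $n\ge3k/\nu_m$, a threshold that is at most $C\varepsilon^{-p}$. Split each state $i$ into $n_i$ pixels, where $n_i$ is $nd_i$ rounded up or down so that $\sum_in_i=n$. Give each pair of pixels from states $i,j$ the similarity $S_{ij}/(n_in_j)$. Since $nd_i\ge3$, all new degrees lie between $3/(4n)$ and $4/(3n)$.

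The new transition matrix acts as $P$ on vectors that are constant on each state, and as 0 on their orthogonal complement. Since $0\in[\kappa,\mu]$, conditions 1–4 persist. The leading eigenvectors are the old ones, repeated on the pixels of each state, and semidefiniteness is preserved. Take $U_1$ and $U_2$ to be the pixels of the states $(0,1)$ and $(m,2)$. ∎

## D Proof of Proposition 5

Let $Z$ be feasible, so that $0\preceq Z\preceq\mathrm{Id}$. Write $\Pi^\perp=\mathrm{Id}-\Pi$ and $E=\Pi^\perp P\Pi$, and let $\mathbf 1_s$ be the indicator of $A_s$. Put

$$\eta_s=1-\frac{\langle\mathbf 1_s,Z\mathbf 1_s\rangle}{\mathrm{vol}\,A_s}\ge0,\qquad \eta=\sum_s\eta_s=\mathrm{tr}\big((\mathrm{Id}-Z)\Pi\big)=\mathrm{tr}(Z\Pi^\perp).$$

Splitting $P$ into four blocks gives

$$\mathrm{tr}(ZP)-\mathrm{tr}(\Pi P)=-\mathrm{tr}\big((\mathrm{Id}-Z)\Pi P\Pi\big)+\mathrm{tr}(Z\Pi^\perp P\Pi^\perp)+2\,\mathrm{tr}(ZE).$$

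By conditions 2 and 3, the first two terms are at most $-\lambda\eta$ and $\mu\eta$. For the third, note that $\langle\mathbf 1_s,E\mathbf 1_s\rangle=0$, and that $\|E\mathbf 1_s\|_\infty\le\varepsilon$ by condition 1. As $Z$ is stochastic and self-adjoint, $\|Z\mathbf 1_s-\mathbf 1_s\|_1=2\eta_s\,\mathrm{vol}\,A_s$. Therefore

$$\mathrm{tr}(ZE)=\sum_s\frac{\langle Z\mathbf 1_s-\mathbf 1_s,E\mathbf 1_s\rangle}{\mathrm{vol}\,A_s}\le2\varepsilon\eta .$$

It follows that $\mathrm{tr}(ZP)\le\mathrm{tr}(\Pi P)-(\lambda-\mu-4\varepsilon)\eta$. If $\eta=0$, semidefiniteness forces $Z\Pi^\perp=0$ and $(\mathrm{Id}-Z)\Pi=0$, so $Z=\Pi$. The claim about the criterion follows because the projection of every $k$-way partition is feasible. ∎
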